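\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\N}{\mathcal N}
\newcommand{\F}{\mathcal F}
\newcommand{\Cone}{\mathcal C}
\newcommand{\ASZSL}{\texttt{AS-ZSL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmax}{\lambda_{\max}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{\bfseries Sharp linear convergence of a decomposition method for lasso problems with zero-sum constraint}
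\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
We study \ASZSL, the active-set 2-coordinate descent method introduced by Cristofari for the lasso with zero-sum constraint, whose limit points are known to be optimal.
Without changing the method or adding assumptions, we prove that the whole sequence of iterates converges linearly, with a ratio that depends neither on the response nor on the regularization parameter $\lambda$.
After a greedy first step, relative accuracy $\eps$ is reached in $\mathcal O(\lmax/\lambda+\log(1/\eps))$ iterations, where $\lmax$ is the smallest parameter for which zero is optimal. This order is attained on a fixed $2\times5$ matrix.
We also bound the asymptotic rate in terms of a local condition number. The bound has no dimensional factor when at most one variable violates strict complementarity, while two such variables can cost a factor proportional to the number of variables, which is the worst possible loss.

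\section{Introduction}
This paper is concerned with the worst-case behavior of a decomposition method for the problem
\begin{equation}\label{prob}
\begin{split}
& \min\ f(x)=\frac12\norm{Ax-y}^2+\lambda\norm x_1\\
& \sum_{i=1}^n x_i=0,
\end{split}
\end{equation}
with data $A\in\R^{m\times n}$, $y\in\R^m$ and $\lambda\ge0$.
The constraint comes from log-contrast models for compositional data~\cite{aitchison}, and the $\ell_1$ term was added in~\cite{lin} to select variables.
Typically $n$ is much larger than $m$, so that $f$ is not strongly convex on the feasible set.

Several algorithms are available for~\eqref{prob}, see, e.g., \cite{altenbuchinger,gaines,lin}.
Cristofari~\cite{aszsl} proposed \ASZSL, which estimates the zero variables and moves the other ones two at a time, either greedily or by almost cyclic sweeps.
It was the fastest method in nearly all the experiments of~\cite{aszsl}.
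The main theorem of that paper \cite[Theorem~4.6]{aszsl} states that the iterates have limit points and that these are optimal. It gives neither convergence of the sequence nor a rate.

Rates are known for related methods.
Error bounds yield linear convergence of cyclic coordinate descent~\cite{luo,wang} and of Gauss--Southwell methods with linear constraints~\cite{tseng}.
For smooth problems with a sum constraint and no bounds, Ramesh et al.~\cite{ramesh} proved a dimension-free rate for greedy pair updates.
For smooth problems with a sum constraint and bounds, the almost cyclic rule was analyzed in~\cite{ac2cd,ac2cd2}.
The closest result to ours is due to Lee and Yun~\cite{leeyun}, who proved global linear convergence of that rule under quadratic growth.
Their method visits all variables in every sweep and shortens the steps to keep the reference variable away from its bounds.
By contrast, \ASZSL\ skips variables on the basis of an outdated gradient, and its reference variable may reach a point of non-differentiability.

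Quadratic growth constants for lasso problems can be derived from Hoffman's bound, see \cite{beck,bolte} and, for recent developments, \cite{chaudhry1,chaudhry2}.
However, even for fixed $A$ and $y$, the growth constant on the initial level set can be $\mathcal O(\lambda)$ (see Remark~\ref{rem:qg}).
A rate based on this constant then gives at best a \emph{product} of $1/\lambda$ and $\log(1/\eps)$ as iteration bound.
We show that the right order for \ASZSL\ is their \emph{sum}. More precisely, we prove the following results for the unmodified method.
\begin{enumerate}[label=(\roman*)]
\item The whole sequence converges linearly to an optimal solution, with explicit non-asymptotic bounds and a ratio independent of $y$ and $\lambda$ (Theorem~\ref{th:main}). No rank, uniqueness or non-degeneracy condition is needed. If the first step is greedy, relative accuracy $\eps$ is reached in
\begin{equation}\label{order}
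\mathcal O\Bigl(\frac{\lmax}{\lambda}+\log\frac1\eps\Bigr)
\end{equation}
iterations, with a constant depending only on $A$ and on the algorithm parameters.
\item The order~\eqref{order} is attained on a fixed matrix, however the parameters and the orders of the sweeps are chosen (Theorem~\ref{th:low1}).
\item Asymptotically, $\mathcal O(s\kappa\log(1/\eps))$ iterations suffice, where $\kappa$ is a local condition number and $s$ is the size of the equicorrelation set. The factor $s$ can be dropped if at most one variable is degenerate (Theorem~\ref{th:local}), but not if two are (Theorem~\ref{th:low2}).
\end{enumerate}
As a by-product, warm starts replace $\lmax/\lambda$ in~\eqref{order} by its logarithm.

Section~\ref{sec:prel} collects optimality results and an error bound, and Section~\ref{sec:alg} recalls the algorithm.
Upper bounds are proved in Section~\ref{sec:conv} and lower bounds in Section~\ref{sec:low}.
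Section~\ref{sec:concl} contains final comments. The construction behind Theorem~\ref{th:low2} is deferred to Appendix~\ref{app}.

\section{Preliminaries and optimality results}\label{sec:prel}

\subsection{Notation}
We write $e$ for the all-ones vector, $e_i$ for the $i$th unit vector, $A^i$ for the $i$th column of $A$ and $\norm\cdot$ for the Euclidean norm.
Distances to sets, denoted by $\dist$, are always in the $\ell_1$ norm.
Let $\F=\{x\colon e^Tx=0\}$, let $X^*$ and $f^*$ be the solution set and the optimal value of~\eqref{prob}, and set
\[
\varphi(x)=\tfrac12\norm{Ax-y}^2,\qquad g(x)=\nabla\varphi(x),\qquad \Delta(x)=f(x)-f^*,
\]
\[
\omega(x)=\min_{\nu\in\R}\norm{g(x)-\nu e}_\infty,\qquad \lmax=\omega(0).
\]
The origin is optimal exactly when $\lambda\ge\lmax$, so we assume $0<\lambda<\lmax$. The case $\lambda=0$ is treated in Remark~\ref{rem:zero}.
Since $\lmax>0$, the columns of $A$ are not all equal and we can define
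\[
D=\max_{i,j}\norm{A^i-A^j},\qquad d=\min\{\norm{A^i-A^j}\colon A^i\ne A^j\}.
\]
Every $z\in\F$ is a non-negative combination of vectors $e_i-e_j$ with total weight $\norm z_1/2$. Hence
\begin{equation}\label{basic}
|g(x)^Tz|\le\omega(x)\norm z_1,\qquad \norm{Az}\le D\norm z_1/2,\qquad\forall x,z\in\F.
\end{equation}
Moreover, by the Cauchy--Schwarz inequality,
\begin{equation}\label{lip}
\bigl|[g_i(x)-g_j(x)]-[g_i(z)-g_j(z)]\bigr|\le D\norm{A(x-z)}.
\end{equation}

\subsection{Optimality conditions}
With each variable we associate the interval
\[
I_i(x)=\begin{cases}\{g_i(x)+\lambda\sgn(x_i)\},& x_i\ne0,\\ [g_i(x)-\lambda,\,g_i(x)+\lambda],& x_i=0.\end{cases}
\]
Let $\eta^{\min}(x)$ be the smallest right endpoint and $\eta^{\max}(x)$ the largest left endpoint of these intervals, and let
\[
v(x)=\min_{\nu\in\R}\max_i\dist(\nu,I_i(x))=\tfrac12\max\{\eta^{\max}(x)-\eta^{\min}(x),0\}.
\]
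A feasible $x$ is optimal if and only if $v(x)=0$ \cite[Theorem~2.2]{aszsl}. Note that $v(0)=\lmax-\lambda$.

\begin{lemma}\label{lem:basic}
Let $x\in\F$ and $x^*\in X^*$.
\begin{enumerate}[label=(\roman*)]
\item If $z$ minimizes $f$ on an affine set containing $x$, then $f(x)-f(z)\ge\frac12\norm{A(x-z)}^2$. In particular, $u^*=Ax^*$ is the same for all solutions and $\Delta(x)\ge\frac12\norm{Ax-u^*}^2$.
\item If $x$ minimizes $f$ on the line $x+\R(e_i-e_j)$, then $I_i(x)\cap I_j(x)\ne\emptyset$. In particular, $|g_i(x)-g_j(x)|\le2\lambda$.
\item $\Delta(x)\le v(x)\dist(x,X^*)$.
\item $\Delta(ax^*)=\frac12(a-1)^2\norm{u^*}^2$ for all $a\ge0$, and $\norm{u^*}^2\le v(0)\norm{x^*}_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $t\mapsto f(z+t(x-z))-\frac12t^2\norm{A(x-z)}^2$ is convex and has a non-negative right derivative at $0$, which gives~(i).
The subdifferential of $\xi\mapsto f(x+\xi(e_i-e_j))$ at $0$ is $I_i(x)-I_j(x)$ for $i\ne j$, which gives~(ii).
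For~(iii), take $\nu\in\R$ and $w\in\partial f(x)$ with $\norm{w-\nu e}_\infty=v(x)$, and use $\Delta(x)\le(w-\nu e)^T(x-x^*)$ with the nearest $x^*$.
Finally, $a\mapsto f(ax^*)$ is a quadratic on $[0,\infty)$ with leading coefficient $\frac12\norm{u^*}^2$ and minimizer $1$.
Computing its derivative at $0$ and using~\eqref{basic}, we get $-\norm{u^*}^2=g(0)^Tx^*+\lambda\norm{x^*}_1\ge-v(0)\norm{x^*}_1$.
\end{proof}

\subsection{An error bound}
For $u$ in the subspace $U=A\F$, let
\[
\norm u_A=\min\{\norm z_1\colon z\in\F,\ Az=u\}
\]
and let $S(u)$ be the set of minimizers. Then $\norm\cdot_A$ is a norm on $U$ and $X^*=S(u^*)$.
The next lemma is an instance of classical stability results for linear programs~\cite{hoffman,mangasarian}.

\begin{lemma}\label{lem:hoffman}
There exist $H>0$ and $K\ge0$, depending only on $A$, such that
\begin{align*}
\dist(x,S(Ax))&\le K(\norm x_1-\norm{Ax}_A), && \forall x\in\F,\\
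\dist(z,S(u))&\le H\norm{u'-u}, && \forall u,u'\in U,\ \forall z\in S(u').
\end{align*}
In particular, $\norm u_A\le H\norm u$ on $U$. If $A$ is injective on $\F$, we can take $K=0$.
\end{lemma}

\begin{proof}
Hoffman's theorem~\cite{hoffman} states that the distance from a point to the solution set of a consistent system of linear equations and inequalities is at most a constant times the norm of the constraint violation, the constant being independent of the right-hand side.
The set $S(u)$ is defined by $e^Tz=0$, $Az=u$ and $w^Tz\le\norm u_A$ for all $w\in\{-1,1\}^n$. So, for some $H_0$ depending only on $A$,
\[
\dist(x,S(u))\le H_0\bigl(\norm{Ax-u}+\max\{\norm x_1-\norm u_A,0\}\bigr),\qquad\forall x\in\F,\ \forall u\in U.
\]
Taking $u=Ax$ gives the first inequality.
For $z\in S(u')$ we have $\norm z_1-\norm u_A\le\norm{u'-u}_A$, and the second one follows from the equivalence of norms on $U$.
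The choice $u'=0$, $z=0$ gives $\norm u_A\le H\norm u$. In the injective case, $S(Ax)=\{x\}$.
\end{proof}

As in~\cite{beck,bolte}, we now pass from Hoffman's bound to an error bound for $f$.
It will be important not to merge the two terms in~\eqref{eb} into a single growth constant.

\begin{proposition}\label{prop:eb}
For all $x\in\F$,
\begin{align}
\dist(x,X^*)&\le H\sqrt{2\Delta(x)}+K\Delta(x)/\lambda,\label{eb}\\
\Delta(x)&\le\lambda\norm x_1+\tfrac12H^2\omega(x)^2.\label{eb2}
\end{align}
\end{proposition}

\begin{proof}
Let $z$ be a point of $S(Ax)$ nearest to $x$. Since $\lambda(\norm x_1-\norm{Ax}_A)=f(x)-f(z)\le\Delta(x)$, we have $\norm{x-z}_1\le K\Delta(x)/\lambda$.
Also, $\dist(z,X^*)\le H\norm{Ax-u^*}\le H\sqrt{2\Delta(x)}$. This proves~\eqref{eb}.

Now let $x^*\in X^*$, $w\in S(Ax-u^*)$ and $\rho=\norm{Ax-u^*}$. Then $g(x)^T(x-x^*)=g(x)^Tw\le\omega(x)H\rho$, so that
\[
\varphi(x)-\varphi(x^*)=g(x)^T(x-x^*)-\tfrac12\rho^2\le\tfrac12H^2\omega(x)^2,
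\]
and~\eqref{eb2} follows.
\end{proof}

\section{The algorithm}\label{sec:alg}
We recall the method of~\cite{aszsl}, which has parameters $\theta,\tau\in(0,1]$ and $p>0$.
To \emph{update the pair} $(i,j)$ means to replace the current point by the minimizer of $f$ on the line through it with direction $e_i-e_j$. Nothing is done if $i=j$.
As in \cite[Section~4.1]{aszsl}, updated pairs with $i\ne j$ are required to satisfy $A^i\ne A^j$. This holds once repeated columns are deleted, which does not change the optimal value.

For $x\ne0$, the multiplier of the constraint is estimated by the weighted average
\[
\mu(x)=\frac{\sum_i|x_i|^p\bigl(g_i(x)+\lambda\sgn(x_i)\bigr)}{\sum_i|x_i|^p}.
\]
At iteration $k$, a vector $\pi^k$ determines the sets
\[
\A^k=\{i\colon x^k_i=0,\ |\pi^k_i|\le\lambda\},\qquad\N^k=\{1,\dots,n\}\setminus\A^k,
\]
and $x^{k+1}$ is obtained from $x^k$ in one of two ways.
\begin{itemize}
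\item \emph{Strategy MVP.} Set $\pi^k=g(x^k)-\mu(x^k)e$. Choose $\hat\imath\in\N^k$ minimizing the right endpoint of $I_i(x^k)$ and $\hat\jmath\in\N^k$ maximizing its left endpoint. Update the pair $(\hat\imath,\hat\jmath)$.
\item \emph{Strategy AC2CD.} Set $\pi^k=\pi^{k-1}$. Choose an index $j$ with $|x^k_j|\ge\tau\norm{x^k}_\infty$. Update the pairs $(i,j)$, $i\in\N^k\setminus\{j\}$, once each and in any order. We call such an iteration a \emph{sweep} and $j$ its \emph{pivot}.
\end{itemize}

\begin{algorithm}[h]
\caption{\ASZSL~\cite{aszsl}}
\begin{algorithmic}[1]
\STATE Set $x^0=0$ and choose $x^1\in\F$ with $f(x^1)<f(0)$
\FOR{$k=1,2,\dots$, as long as $x^k$ is not optimal}
\IF{$k=1$, or iteration $k-1$ was a sweep and $f(x^{k-1})-f(x^k)\le\theta\max\{f(x^{k-1}),1\}$}
\STATE Compute $x^{k+1}$ by Strategy MVP
\ELSE
\STATE Compute $x^{k+1}$ by Strategy AC2CD
\ENDIF
\ENDFOR
\end{algorithmic}
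\end{algorithm}

The objective never increases, so $x^k\ne0$ for $k\ge1$. If the algorithm stops, we extend $\{x^k\}$ by repeating its last point. For $\eps\in(0,1)$ we define
\[
\Delta_k=\Delta(x^k),\qquad k_\eps=\inf\{k\colon\Delta_k\le\eps\Delta_0\},\qquad\chi=\frac{\Delta_0}{\Delta_0-\Delta_1}.
\]
The choice of $x^1$ is left open in~\cite{aszsl}, and Theorem~\ref{th:main} covers every choice.
The natural one, which we call the \emph{greedy start}, updates at $x^0=0$ a pair $(i,j)$ with $g_i(0)$ smallest and $g_j(0)$ largest.

\begin{lemma}\label{lem:start}
We have $\Delta_0\le\frac12H^2v(0)^2$. With the greedy start,
\[
\Delta_0-\Delta_1\ge2v(0)^2/D^2,\qquad\chi\le H^2D^2/4,\qquad\norm{x^1}_1\le4\lmax/d^2.
\]
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:basic}(iv) and~\ref{lem:hoffman}, $2\Delta_0=\norm{u^*}^2\le v(0)H\norm{u^*}$, which gives the first claim.
The others follow by minimizing $f(\xi(e_i-e_j))=f(0)-2v(0)\xi+\frac12\norm{A^i-A^j}^2\xi^2$ over $\xi\ge0$.
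\end{proof}

\section{Convergence analysis}\label{sec:conv}
Consider a stretch of at most $J$ consecutive updates $z\to z'$ that decreases $f$ by $\delta$ in total, and call $\ell=\sum\norm{A(z'-z)}$ its \emph{length}.
Lemma~\ref{lem:basic}(i), the Cauchy--Schwarz inequality and the definition of $d$ give
\begin{equation}\label{length}
\ell^2\le2J\delta,\qquad\sum\norm{z'-z}_1=2\sum\norm{z'-z}_\infty\le2\ell/d.
\end{equation}

A single iteration of either kind can make arbitrarily little progress, so we examine three at a time.
If Strategy MVP is used at $k>1$ and iteration $k+1$ is executed, then iterations $k-1$ and $k+1$ are sweeps. We call these three iterations the \emph{triple at $k$}.
The triple is \emph{regular} if each of its two pivots keeps a constant non-zero sign at all points from $x^{k-1}$ to $x^{k+2}$, including those inside the sweeps.
In a regular triple with small decrease, the first sweep makes the multiplier estimate reliable, the MVP iteration checks the variables that will be skipped, and the second sweep checks all the others. The next result makes this precise.

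\begin{proposition}\label{prop:triple}
For the triple at $k$, let $\delta=\Delta_{k-1}-\Delta_{k+2}$ and $n_k=\max\{|\N^{k-1}|,|\N^{k+1}|\}$.
\begin{enumerate}[label=(\roman*)]
\item In all cases, $\omega(x^k)\le6\lambda+6D\sqrt{n\delta}$.
\item If the triple is regular, then $v(x^{k+2})^2\le16\,n_kD^2\delta$.
\item If it is not regular, then $\delta\ge\dfrac{(\Delta_0-\Delta_{k-1})^2}{B\Delta_0}$, where $B=\dfrac{2n^3D^2}{\tau^2d^2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $g=g(x^k)$ and $\mu=\mu(x^k)$, and let $j$ and $j'$ be the pivots of iterations $k-1$ and $k+1$.
Let $\ell_1$ be the length of iteration $k-1$, let $\ell_2$ be the length of iterations $k$ and $k+1$ together, and set $\ell=\ell_1+\ell_2$.
The triple has fewer than $2n_k$ updates, so $\ell^2\le4n_k\delta$ by~\eqref{length}. We will use the facts
\begin{equation}\label{facts}
\supp x^k\subseteq\N^{k-1},\qquad\qquad x^{k+2}_i=0\ \text{ and }\ |g_i-\mu|\le\lambda,\quad\forall i\in\A^{k+1}.
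\end{equation}

(i) Let $\beta=2\lambda+D\ell$. By Lemma~\ref{lem:basic}(ii) and~\eqref{lip}, $|g_a-g_b|\le\beta$ for every pair $(a,b)$ updated in the triple.
Thus $|g_i-g_j|\le\beta$ for $i\in\supp x^k$. It follows that $|\mu-g_j|\le\beta+\lambda$, and then $|g_i-g_j|\le\beta+2\lambda\le2\beta$ for $i\in\A^{k+1}$.

Next we show that $|g_{j'}-g_j|\le2\beta$. This is clear if $x^k_{j'}\ne0$. Otherwise, $j'$ belongs to the pair updated at iteration $k$. Take any $i\in\supp x^k$.
Either $i$ is the other member of that pair, or $x^{k+1}_i=x^k_i\ne0$ and $(i,j')$ is updated in the second sweep. In both cases $|g_i-g_{j'}|\le\beta$, and the claim follows.

Hence $|g_i-g_j|\le3\beta$ for $i\in\N^{k+1}$ as well. We conclude that $\omega(x^k)\le3\beta$, which gives~(i).

(ii) For $i\in\supp x^k$, let $P_i=g_i+\lambda\sgn(x^k_i)$. By regularity, $j,j'\in\supp x^k$.
Take $i\in\supp x^k$, $i\ne j$, and let $z$ be the point produced by the update of $(i,j)$ in the first sweep.
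Then $z_i=x^k_i$ and $\sgn(z_j)=\sgn(x^k_j)$, so Lemma~\ref{lem:basic}(ii) gives
\[
g_i(z)+\lambda\sgn(x^k_i)=g_j(z)+\lambda\sgn(x^k_j).
\]
By~\eqref{lip}, $|P_i-P_j|\le D\ell_1$. Since $\mu$ is a convex combination of the $P_i$, we obtain $|\mu-P_{j'}|\le2D\ell_1$.

Let $x=x^{k+2}$ and let $\nu=g_{j'}(x)+\lambda\sgn(x^k_{j'})$ be the only element of $I_{j'}(x)$.
Take $i\in\N^{k+1}\setminus\{j'\}$, and let $z$ now be the point produced by the update of $(i,j')$ in the second sweep.
Then $z_i=x_i$ and $g_{j'}(z)+\lambda\sgn(x^k_{j'})\in I_i(z)$, so $\dist(\nu,I_i(x))\le D\ell_2$ by~\eqref{lip}.
For $i\in\A^{k+1}$, relations~\eqref{lip} and~\eqref{facts} give $x_i=0$ and
\[
|g_i(x)-\nu|\le|g_i-P_{j'}|+D\ell_2\le\lambda+2D\ell_1+D\ell_2.
\]
Therefore $v(x)\le2D\ell$, which gives~(ii).

(iii) For some $q\in\{k-1,k+1\}$, the pivot of iteration $q$ varies by at least $\tau\norm{x^q}_\infty$ during the triple.
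By~\eqref{length} and~\eqref{basic},
\[
\ell\ge d\tau\norm{x^q}_\infty\ge\frac{2d\tau}{nD}\norm{Ax^q}.
\]
By Lemma~\ref{lem:basic}(i) and~(iv), $\norm{Ax^q}\ge\sqrt{2\Delta_0}-\sqrt{2\Delta_{k-1}}\ge(\Delta_0-\Delta_{k-1})/\sqrt{2\Delta_0}$.
It remains to use $\delta\ge\ell^2/(4n)$.
\end{proof}

For $t\ge0$, we call iterations $4t+1,\dots,4t+4$ \emph{block $t$} and set
\[
a_t=\Delta_{4t+1},\qquad b_t=a_t-a_{t+1}.
\]
Point~(iii) below is the analogue of the count of safeguard-limited cycles in~\cite{leeyun}.

\begin{lemma}\label{lem:blocks}
The following statements hold.
\begin{enumerate}[label=(\roman*)]
\item The updates $z\to z'$ of block $t$ satisfy $\sum\norm{z'-z}_1\le6\sqrt{nb_t}/d$.
\item If $b_t<\theta a_{t+1}$, then block $t$ contains a triple.
\item At most $2B\chi$ blocks contain a triple that is not regular.
\end{enumerate}
\end{lemma}

\begin{proof}
Point~(i) is~\eqref{length} with $J=4n$.

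In~(ii) we have $a_{t+1}>0$, so all four iterations are executed. One of the first two, say $q$, is a sweep, and
$f(x^q)-f(x^{q+1})\le b_t<\theta a_{t+1}\le\theta f(x^q)$.
Hence Strategy MVP is used at $q+1$, and the triple at $q+1$ lies in the block.

For~(iii), the sequence $G_k=\Delta_0-\Delta_k$, $k\ge1$, is non-decreasing and lies in $(0,\Delta_0]$.
If the triple at $k$ is not regular, Proposition~\ref{prop:triple}(iii) and $B\ge1$ give
\[
\frac1{G_{k-1}}-\frac1{G_{k+2}}\ge\frac1{B\Delta_0+G_{k-1}}\ge\frac1{2B\Delta_0}.
\]
Over disjoint triples, the left-hand sides add up to at most $1/G_1=\chi/\Delta_0$.
\end{proof}

\subsection{Global linear convergence}
We can now prove the main result. Define
\begin{gather*}
\gamma=\min\Bigl\{\theta,\frac1{128\,nH^2D^2}\Bigr\},\qquad
R=2\norm{x^1}_1+\frac{48}d\sqrt{\frac{n\Delta_1}\gamma}+72H^2\lambda,\\
T=1+2B\chi+64\,nK^2D^2\min\Bigl\{\frac R\lambda,\frac{\Delta_1}{\lambda^2}\Bigr\}.
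\end{gather*}

\begin{theorem}\label{th:main}
Every sequence $\{x^k\}$ produced by \ASZSL\ converges to an optimal solution $x^*$ of problem~\eqref{prob}. For all $k\ge1$, with $t=\lfloor(k-1)/4\rfloor$,
\[
f(x^k)-f^*\le\Delta_1(1+\gamma)^{T-t},\qquad
\norm{x^k-x^*}_1\le\frac{24\sqrt{n\Delta_1}}{\gamma d}\,(1+\gamma)^{(T-t)/2}.
\]
\end{theorem}

\begin{proof}
Call block $t$ \emph{slow} if $b_t<\gamma a_{t+1}$. Every other block satisfies $a_{t+1}\le a_t/(1+\gamma)$.
So the first inequality follows once we show that at most $T$ blocks are slow. Assume that there is at least one, and let $t_0$ be the first.

\emph{The gap after the first slow block.} We claim that
\begin{equation}\label{firstslow}
a_{t_0+1}\le\lambda R.
\end{equation}
For $t<t_0$ we have $b_t\ge\gamma a_t/(1+\gamma)\ge\gamma a_t/2>0$, whence
\[
\sqrt{b_t}\le\sqrt{\frac2\gamma}\,\frac{a_t-a_{t+1}}{\sqrt{a_t}}\le\frac3{\sqrt\gamma}\bigl(\sqrt{a_t}-\sqrt{a_{t+1}}\bigr).
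\]
Since $b_{t_0}\le\Delta_1$, we get $\sum_{t\le t_0}\sqrt{b_t}\le4\sqrt{\Delta_1/\gamma}$.
By Lemma~\ref{lem:blocks}(ii), block $t_0$ contains a triple, say at $k$, and Lemma~\ref{lem:blocks}(i) yields
\[
\norm{x^k}_1\le\norm{x^1}_1+\frac{24}d\sqrt{\frac{n\Delta_1}\gamma}.
\]
Using~\eqref{eb2}, Proposition~\ref{prop:triple}(i) and $b_{t_0}<\gamma a_{t_0+1}$, we can write
\[
a_{t_0+1}\le\Delta_k\le\lambda\norm{x^k}_1+36H^2\lambda^2+36\,nH^2D^2b_{t_0}\le\tfrac12\lambda R+\tfrac12a_{t_0+1},
\]
which proves~\eqref{firstslow}.

\emph{The remaining slow blocks.} Each of them contains a triple. By Lemma~\ref{lem:blocks}(iii), this triple is regular with at most $2B\chi$ exceptions.
Let block $t$ be slow and contain a regular triple at $k$, and write $v=v(x^{k+2})$ and $\Delta=\Delta_{k+2}\ge a_{t+1}>0$.
By Proposition~\ref{prop:triple}(ii),
\[
v^2\le16\,nD^2b_t\le16\,nD^2\gamma\Delta\le\frac\Delta{8H^2}.
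\]
Then Lemma~\ref{lem:basic}(iii) and~\eqref{eb} give
\[
\Delta\le vH\sqrt{2\Delta}+\frac{vK\Delta}\lambda\le\frac\Delta2+\frac{vK\Delta}\lambda.
\]
It follows that $\lambda^2\le4K^2v^2\le64\,nK^2D^2b_t$.
On the other hand, $\sum_{t>t_0}b_t\le\min\{\lambda R,\Delta_1\}$ by~\eqref{firstslow}.
So the number of these blocks with $t>t_0$ is bounded by the last term in the definition of $T$, and at most $T$ blocks are slow.

\emph{The iterates.} Let $t=\lfloor(k-1)/4\rfloor$. From Lemma~\ref{lem:blocks}(i) and $b_h\le a_h\le\Delta_1(1+\gamma)^{T-h}$,
\[
\sum_{i\ge k}\norm{x^{i+1}-x^i}_1\le\frac{6\sqrt{n\Delta_1}}d\sum_{h\ge t}(1+\gamma)^{(T-h)/2}\le\frac{24\sqrt{n\Delta_1}}{\gamma d}(1+\gamma)^{(T-t)/2},
\]
where we used $1-(1+\gamma)^{-1/2}\ge\gamma/4$ for $\gamma\in(0,1]$.
Thus $\{x^k\}$ converges and satisfies the second inequality. Its limit is feasible, and it is optimal because $\Delta_k\to0$.
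\end{proof}

\begin{corollary}\label{cor:cold}
There exists $C$, depending only on $A$, $\theta$ and $\tau$, such that \ASZSL\ with the greedy start satisfies
\[
k_\eps\le C\,\frac{\lmax}\lambda+\frac8\gamma\ln\frac1\eps
\]
for all $y$, all $\lambda\in(0,\lmax)$ and all $\eps\in(0,1)$. If $A$ is injective on $\F$, the factor $\lmax/\lambda$ can be omitted.
\end{corollary}

\begin{proof}
Since $\ln(1+\gamma)\ge\gamma/2$, Theorem~\ref{th:main} gives $k_\eps\le4T+5+(8/\gamma)\ln(1/\eps)$.
By Lemma~\ref{lem:start} and $\Delta_1\le\Delta_0$, both $\chi$ and $R/\lmax$ are bounded in terms of $A$ and $\theta$. In the injective case, $K=0$.
\end{proof}

\begin{remark}\label{rem:zero}
If $\lambda=0<\lmax$, the level sets may be unbounded, but Theorem~\ref{th:main} holds with $T=0$.
Indeed, the proofs of~\eqref{eb2} and~\eqref{firstslow} do not use $\lambda>0$, and~\eqref{firstslow} then shows that no slow block exists.
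\end{remark}

The constants $H$ and $K$ can be large. The same tools give a sublinear bound that does not involve them.

\begin{proposition}
Let $\rho=\max\{\dist(x,X^*)\colon x\in\F,\ f(x)\le f(x^1)\}$. Then
\[
k_\eps\le5+8B\chi+\frac8\theta\ln\frac1\eps+\frac{128\,nD^2\rho^2}{\eps\Delta_0}.
\]
\end{proposition}

\begin{proof}
If $J$ blocks satisfy $a_{t+1}>\eps\Delta_0$, then $k_\eps\le4J+5$. Among them, at most $(2/\theta)\ln(1/\eps)$ have $b_t\ge\theta a_{t+1}$.
The others have $a_t\le2a_{t+1}$ and, with at most $2B\chi$ exceptions, contain a regular triple.
In that case, Lemma~\ref{lem:basic}(iii) and Proposition~\ref{prop:triple}(ii) give $a_{t+1}^2\le16\,nD^2\rho^2b_t$, so that $1/a_{t+1}-1/a_t\ge1/(32\,nD^2\rho^2)$.
This happens at most $32\,nD^2\rho^2/(\eps\Delta_0)$ times.
\end{proof}

\subsection{Asymptotic rate and degenerate variables}
Let $x^*\ne0$ be the limit of $\{x^k\}$ and let $\pi^*=g(x^*)-\mu(x^*)e$.
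Since $v(x^*)=0$, all intervals $I_i(x^*)$ contain $\mu(x^*)$. So $\norm{\pi^*}_\infty\le\lambda$, and $\supp x^*$ is contained in the \emph{equicorrelation set}
\[
E=\{i\colon|\pi^*_i|=\lambda\}.
\]
A variable $i\in E$ with $x^*_i=0$ is called \emph{degenerate}. We measure the local conditioning by
\[
\kappa=\limsup_{x\to x^*,\ x\in\F\setminus X^*}\frac{D^2\dist(x,X^*)^2}{2\Delta(x)}.
\]
We have $\kappa\le H^2D^2$ by~\eqref{eb}. Taking $x=ax^*$ and using Lemma~\ref{lem:basic}(iv) and~\eqref{basic}, we also get $\kappa\ge4$.

The second case of the next theorem combines the $\ell_1$ analysis of greedy pair updates from~\cite{ramesh} with an idea used in~\cite{karimireddy} for single-coordinate methods, namely that at most half of the greedy steps are cut short.

\begin{theorem}\label{th:local}
Assume that \ASZSL\ does not stop. Then $\supp x^*\subseteq\N^k\subseteq E$ for all large $k$, and
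\[
\limsup_{\eps\to0}\frac{k_\eps}{\ln(1/\eps)}\le
\begin{cases}129\,|E|\,\kappa,&\text{in all cases},\\ 4\kappa,&\text{if at most one variable is degenerate}.\end{cases}
\]
\end{theorem}

\begin{proof}
Since $\Delta_k\to0$, the two strategies eventually alternate and, by Proposition~\ref{prop:triple}(iii), all triples are eventually regular.
In this proof, $k$ denotes a sufficiently large MVP iteration, and $v$, $\mu$, $g$, $\eta^{\min}$, $\eta^{\max}$ are evaluated at $x^k$.
Proposition~\ref{prop:triple}(ii), applied to the triple at $k-2$, shows that $v\to0$.

For $i\in\supp x^k$, the number $g_i+\lambda\sgn(x^k_i)$ lies in $[\eta^{\min},\eta^{\max}]$. Hence so does $\mu$, and $|\pi^k_i|\ge\lambda-2v$ for these $i$.
By continuity, $\pi^k\to\pi^*$. So every $i\notin E$ satisfies $|\pi^k_i|<\lambda-2v$, hence $x^k_i=0$, and belongs to both $\A^k$ and $\A^{k+1}$.
Together with the convergence of the iterates, this proves the inclusions.

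Fix $\kappa'>\kappa$. By Lemma~\ref{lem:basic}(iii), all feasible $x$ close to $x^*$ satisfy
\begin{equation}\label{pl}
\Delta(x)\le2\kappa'v(x)^2/D^2.
\end{equation}
With Proposition~\ref{prop:triple}(ii), this gives $\Delta_{k+2}\le32|E|\kappa'(\Delta_{k-2}-\Delta_{k+2})$.
Since $\ln(1+1/a)\ge1/(a+1)$, letting $\kappa'\to\kappa$ bounds the upper limit by $4(32|E|\kappa+1)\le129|E|\kappa$.

Now assume that at most one variable is degenerate.
The intervals $I_i(x^k)$ with $i\in\A^k$ contain $\mu$, and $\mu$ is an average of one-point intervals with indices in $\N^k$.
So the pair $(\hat\imath,\hat\jmath)$ attains $\eta^{\min}$ and $\eta^{\max}$, and
\[
f(x^k+\xi(e_{\hat\imath}-e_{\hat\jmath}))=f(x^k)-2v\xi+\tfrac12\norm{A^{\hat\imath}-A^{\hat\jmath}}^2\xi^2,\qquad0\le\xi\le\bar\xi,
\]
where $\bar\xi\in(0,\infty]$ is the first positive step at which one of the two variables vanishes.
If $\bar\xi\ge2v/D^2$, then $f$ decreases by at least $2v^2/D^2$, and~\eqref{pl} gives
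\begin{equation}\label{good}
\Delta_{k+1}\le(1-1/\kappa')\Delta_k.
\end{equation}

Suppose instead that $\bar\xi<2v/D^2$, and let $q$ be a variable vanishing at $\bar\xi$.
Then $q\in E$ and $0<|x^k_q|<2v/D^2$. As $k$ is large, $q$ must be the degenerate variable.
The slope of $f$ along the line lies in $[-2v,0)$ before $\bar\xi$, where it jumps by at least $2\lambda>2v$. Hence the step is $\bar\xi$ and $x^{k+1}_q=0$.
If $q=\hat\jmath$, then $\eta^{\max}=g_q+\lambda$, and if $q=\hat\imath$, then $\eta^{\min}=g_q-\lambda$.
In both cases $\mu\in[\eta^{\min},\eta^{\max}]\subseteq[g_q-\lambda,g_q+\lambda]$.
So $q\in\A^{k+1}$ and $x^{k+2}_q=0$, and the same situation cannot occur at iteration $k+2$.

Thus~\eqref{good} holds for at least one of any two consecutive MVP iterations, and $\Delta_{k+4}\le(1-1/\kappa')\Delta_k$. Letting $\kappa'\to\kappa$ gives the bound $4\kappa$.
\end{proof}

\subsection{Warm starts over a grid of regularization parameters}
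Logarithmic bounds for warm-started lasso solvers were obtained in~\cite{xiao,zhao} under restricted eigenvalue conditions.
For the strategy of \cite[Section~5.3]{aszsl}, Theorem~\ref{th:main} gives such a bound for every matrix, with constants that involve $H$ and $K$.

\begin{corollary}\label{cor:warm}
Let $\lambda_1=\lmax/2$ and $\lambda_i/2\le\lambda_{i+1}\le\lambda_i$.
Run \ASZSL\ for $\lambda_1$ with the greedy start, and for each later $\lambda_i$ with the last point of the previous run as $x^1$.
There exists $M$, depending only on $A$, $\theta$ and $\tau$, such that, if every run performs at least $M$ iterations or stops at a solution, then in every run
\[
T\le\bar T=1+2BH^2D^2+640\,nK^2H^2D^2.
\]
In particular, for $\lambda\le\lmax/2$, relative accuracy $\eps$ can be reached in a total of $\mathcal O(\log(\lmax/\lambda)+\log(1/\eps))$ iterations.
\end{corollary}

\begin{proof}
Decreasing $\lambda$ does not increase $f(x)$ and leaves $f(0)$ unchanged.
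So, by Lemma~\ref{lem:start}, every run has $\Delta_0-\Delta_1\ge\lmax^2/(2D^2)$ and $\chi\le H^2D^2$.
It is then enough to show that run $i$ starts with $\Delta_1\le10H^2\lambda_i^2$, which holds for $i=1$ by Lemma~\ref{lem:start}.

Let $M=4\lceil\bar T+(2/\gamma)\ln10\rceil$. If the claim holds for $i$, Theorem~\ref{th:main} shows that run $i$ ends at a point $x$ with gap at most $H^2\lambda_i^2$.
Let $x'$ be a solution for $\lambda_{i+1}$ and let $\Delta'$ be the gap of $x$ for $\lambda_{i+1}$.
By Lemmas~\ref{lem:hoffman} and~\ref{lem:basic}(i), $\norm{x'}_1=\norm{Ax'}_A\le\norm x_1+H\sqrt{2\Delta'}$. Therefore
\[
\Delta'\le H^2\lambda_i^2+(\lambda_i-\lambda_{i+1})(\norm{x'}_1-\norm x_1)\le4H^2\lambda_{i+1}^2+H^2\lambda_{i+1}^2+\tfrac12\Delta',
\]
that is, $\Delta'\le10H^2\lambda_{i+1}^2$.
\end{proof}

\section{Lower bounds}\label{sec:low}

\subsection{Dependence on the regularization parameter}
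Once the residual is small, pair updates can only move by $\mathcal O(\lambda)$ on average.
A similar slow drift along the kernel of the Hessian appears in the two-variable example of Gladin and Ibodova~\cite{gladin} for box-constrained problems.

\begin{lemma}\label{lem:drift}
If $z'$ is obtained from $z$ by at most $J$ updates, then $\norm{z'-z}_1\le\varphi(z)/\lambda+8J\lambda/d^2$.
\end{lemma}

\begin{proof}
For a single update $z\to z'$ with $\sigma=\norm{z'-z}_1$, Lemma~\ref{lem:basic}(ii) gives
\[
\varphi(z)-\varphi(z')=\tfrac12\norm{A(z-z')}^2+g(z')^T(z-z')\ge\frac{d^2\sigma^2}8-\lambda\sigma\ge\lambda\sigma-\frac{8\lambda^2}{d^2}.
\]
Add these inequalities over the updates and use $\varphi\ge0$.
\end{proof}

\begin{theorem}\label{th:low1}
Let $0<\lambda\le1/96$, $0<\eps<\lambda/102$ and
\[
A=\begin{bmatrix}4&-4&0&0&3\\0&0&4&-4&3\end{bmatrix}.
\]
Run \ASZSL\ with the greedy start and with any parameters, pivots and orders. For at least one of the responses $y=(4,1)^T$ and $y=(4,\lambda/10)^T$,
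\[
k_\eps\ge10^{-3}\Bigl(\frac{\lmax}\lambda+\ln\frac1\eps\Bigr).
\]
\end{theorem}

\begin{proof}
For both responses, $\lmax=16$ and $\Delta_0\le f(0)\le17/2$, and the greedy start gives $x^1=\frac18(4-\lambda/4)(e_1-e_2)$.
Denote by $k'$ and $k''$ the two values of $k_\eps$.

\emph{First response.} Here $g(x^1)=(-\lambda,\lambda,-4,4,-3-3\lambda/4)^T$ and $\mu(x^1)=0$.
So iteration $1$ updates the pair $(3,4)$ and gives $x^2=x^1+\frac18(1-\lambda/4)(e_3-e_4)$, with
\[
\varphi(x^2)=\lambda^2/16,\qquad\norm{x^2}_1=5/4-\lambda/8.
\]
We have $d^2=10$ and at most four updates per iteration. By Lemma~\ref{lem:drift}, $\norm{x^k}_1\ge5/4-4k\lambda$ for $k\ge2$.
On the other hand, the feasible point $z=\frac5{24}(e_1-e_2)+\frac13(e_5-e_2)$ satisfies $Az=y$ and $\norm z_1=13/12$, so $f^*\le13\lambda/12$.
For $2\le k\le1/(48\lambda)$ we get
\[
\Delta_k\ge\lambda(1/6-4k\lambda)\ge\lambda/12>\eps\Delta_0.
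\]
Hence $1/\lambda\le48k'$.

\emph{Second response.} Let $w=(1/4,1/12)^T$, so that $A^Tw=(1,-1,\frac13,-\frac13,1)^T$, and let $r=r(x)=Ax-y+\lambda w$. Up to a constant,
\[
f(x)=\tfrac12\norm r^2+\lambda(\norm x_1-w^TAx),
\]
and the last term is non-negative. Consider the set $W=\{x\in\F\colon x_3=x_4=0,\ \norm r\le\lambda/60\}$.
On $W$ we have $3x_5=\lambda/60+r_2\in[0,\lambda/30]$ and $8x_1=4-\lambda/4+r_1-7x_5>0$, hence $x_2<0$.
So the last term vanishes on $W$. Since $W$ contains a point with $r=0$, we have $\Delta=\frac12\norm r^2$ on $W$.
Moreover, on $W$ we have $g=A^Tr-\lambda A^Tw$ with $\norm{A^Tr}_\infty\le\lambda/12$. This gives $|\mu|\le\lambda/12$ and $|g_i-\mu|\le\lambda/2$ for $i=3,4$.

Now $r(x^1)=(0,-\lambda/60)^T$, so $x^1\in W$.
By induction, all later points lie in $W$, the variables $3$ and $4$ stay in $\A^k$, and every update minimizes $\norm r$ along its line.
Thus every update projects $r$ onto the orthogonal complement of one of the vectors $(8,0)^T$, $(7,3)^T$, $(1,-3)^T$, and $r(x^1)$ is orthogonal to the first of them.
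The cosine of the angle between any two of these vectors exceeds $1/13$ in absolute value, so an update divides $\norm r$ by at most $13$.
There are at most two updates per iteration, whence $\Delta_k\ge13^{-4k}\lambda^2/7200$. It follows that
\[
\ln(1/\eps)\le11k''+\ln(61200/\lambda^2)\le11k''+1/\lambda,
\]
where the last inequality uses $\lambda\le1/96$.

Altogether, $\lmax/\lambda+\ln(1/\eps)\le17/\lambda+11k''\le827\max\{k',k''\}$.
\end{proof}

\begin{remark}\label{rem:qg}
For the first response, $\Delta(x^2)\le2\lambda$, while $\dist(x^2,X^*)\ge1/12$ because all solutions have $\ell_1$ norm at most $13/12$.
So any quadratic growth constant on the initial level set is $\mathcal O(\lambda)$, although the ratio in Theorem~\ref{th:main} does not depend on $\lambda$.
\end{remark}

\begin{remark}
If $x^1$ may be chosen freely, the factor $1/\lambda$ appears for every $A$ with distinct columns that is not injective on $\F$.
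Take $x^1\in\F$ with $y=Ax^1\ne0$ and $\sigma=\norm{x^1}_1-\norm y_A>0$, which is possible by adding a large element of the kernel.
For small $\lambda$ we have $f(x^1)<f(0)$, and all solutions have $\ell_1$ norm at most $\norm y_A$.
By Lemma~\ref{lem:drift}, $\dist(x^k,X^*)\ge\sigma/2$ for $1\le k\le\sigma d^2/(16n\lambda)$.
\end{remark}

These worst-case results are consistent with \cite[Table~5]{aszsl}.
There, consecutive values of $\lambda$ differ by a factor of about $2.1$, and the last five running times without warm start are $5.24$, $10.94$, $24.69$, $52.16$ and $104.07$ seconds.

\subsection{Dependence on the number of variables}
Two degenerate variables can take turns in cutting short every MVP step.
The progress then comes essentially from the sweeps, which can be slow when the columns are nearly parallel, as in the examples of Sun and Ye~\cite{sunye} for unconstrained cyclic coordinate descent.
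The next theorem, proved in Appendix~\ref{app}, shows that the first bound of Theorem~\ref{th:local} is tight up to an absolute constant and that the second one does not extend to two degenerate variables.

\begin{theorem}\label{th:low2}
Let $n\ge6$, $\alpha\in(0,1/4]$, $\lambda>0$, $\theta,\tau\in(0,1]$ and $p>0$.
There exist $A\in\R^{4\times n}$, $y\in\R^4$, an admissible point $x^1$ and a fixed order of the variables with the following property.
When the pivot is a variable of largest absolute value, \ASZSL\ does not stop, its limit has exactly two degenerate variables, and
\[
|E|=n,\qquad\frac8{\alpha^2}\le\kappa\le\frac{27}{\alpha^2},\qquad\liminf_{\eps\to0}\frac{k_\eps}{\ln(1/\eps)}\ge\frac{n\kappa}{729}.
\]
Moreover, the sequence $\{\A^k\}$ is not eventually constant.
\end{theorem}

\section{Conclusions}\label{sec:concl}
We have shown that the iterates of \ASZSL\ converge linearly on every instance of problem~\eqref{prob}.
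For a fixed matrix and the greedy start, the number of iterations is at most of order $\lmax/\lambda+\log(1/\eps)$, and this order cannot be improved in general.
We have also determined the worst-case asymptotic rate in terms of $|E|$ and $\kappa$, and shown that two is the smallest number of degenerate variables for which the factor $|E|$ is needed.

The lower bounds concern this method only, and we do not claim that the dependence of $T$ on $A$ is optimal.
It would be interesting to know whether the smallest column distance $d$ can be removed from $T$, and whether random orders avoid the slowdown of Theorem~\ref{th:low2}.

\appendix
\section{An instance with two degenerate variables}\label{app}
Here we prove Theorem~\ref{th:low2}.

\subsection{The data}
Let $q=n-4\ge2$ and label the variables by $0,1,\dots,q$ and by three symbols $a,b,o$.
For $0\le i\le q$, set $t_i=i\alpha/q$ and $\vartheta_i=\arctan t_i$.
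The order of the variables is
\[
o,\ a,\ b,\ 1,3,5,\dots,4,2,0,
\]
with the odd indices increasing and then the even ones decreasing.
Let $Q$ be the product of $\cos(\vartheta_i-\vartheta_{i'})$ over the $q+1$ consecutive pairs $(i,i')$ of the closed tour $0,1,3,\dots,2,0$.
Each of these angles is non-zero and at most $2\alpha/q$ in absolute value, so
\[
0<1-Q\le1-Q^2\le4(q+1)\alpha^2/q^2\le6\alpha^2/q.
\]
Set $\sigma=(1-Q)/6$. Then $0<\sigma\le\alpha^2/q\le\alpha/8\le1/32$. The columns of $A$ are
\begin{gather*}
A^i=(1,t_i,0,0)^T\quad(0\le i\le q),\\
A^a=(0,\sigma,1,0)^T,\qquad A^b=(0,\sigma,0,1)^T,\qquad A^o=0.
\end{gather*}
They are distinct, and $2\le D^2\le3$.

Choose $L\ge1$ with $q/L^p<\sigma/\alpha$, and define $\bar x\in\F$ by
\[
\bar x_0=L,\qquad\bar x_1=\dots=\bar x_q=1,\qquad\bar x_a=\bar x_b=0,\qquad\bar x_o=-L-q.
\]
Fix a closed ball $W$ centered at $\bar x$ in which $x_0,\dots,x_q>0$, the component $x_o$ is negative and is the only one of largest absolute value, and
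\begin{equation}\label{weights}
\sum_{i=1}^q|x_i|^p<\frac\sigma\alpha\,|x_0|^p.
\end{equation}

Let $y=A\bar x+(2\lambda,0,0,0)^T$ and $r=r(x)=A(x-\bar x)$, so that $r_3=x_a$ and $r_4=x_b$. Up to a constant,
\[
f(x)=\tfrac12\norm r^2+\lambda\Bigl(\norm x_1-2\sum_{i=0}^qx_i\Bigr).
\]
On $\F$, the last term is non-negative and vanishes exactly on the cone
\[
\Cone=\{x\in\F\colon x_0,\dots,x_q\ge0,\ x_a,x_b,x_o\le0\}.
\]
Therefore
\begin{equation}\label{gapex}
\Delta(x)\ge\tfrac12\norm r^2\ \text{ on }\F,\quad\text{with equality on }\Cone,
\end{equation}
and $X^*=\{x\in\Cone\colon r=0\}$. In particular, $0\notin X^*$.
For $x\in\Cone\cap W$, direct computation gives
\begin{equation}\label{intex}
I_i(x)+\lambda=\begin{cases}\{r^TA^i\},&x_i\ne0,\\ [r^TA^i,\ r^TA^i+2\lambda],&x_i=0\quad(\text{so that }i\in\{a,b\}).\end{cases}
\end{equation}

\subsection{The iterates}
We first define a trajectory and then check that the algorithm follows it.
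Say that $x\in\F$ is \emph{in state $(a,c)$}, with $c>0$, if
\[
r(x)=(0,c,-\zeta,0)^T\quad\text{for some }\zeta\text{ with }\sigma c<\zeta\le2\sigma c.
\]
State $(b,c)$ is defined in the same way, with the last two components exchanged.
From a point in state $(a,c)$, make the following moves.
\begin{enumerate}
\item Add $\zeta(e_a-e_q)$. This gives $r=(-\zeta,\ c-\zeta(\alpha-\sigma),\ 0,\ 0)^T$.
\item Minimize $\norm r$ along $e_b-e_o$. This gives $r=(-\zeta,\tilde c,0,-\sigma\tilde c)^T$, where
\[
\tilde c=\frac{c-\zeta(\alpha-\sigma)}{1+\sigma^2}\in[(1-\sigma)c,\ c].
\]
\item Minimize $\norm r$ along $e_i-e_o$ for $i=1,3,\dots,2,0$. Each of these moves projects $(r_1,r_2)$ onto the line spanned by $(-\sin\vartheta_i,\cos\vartheta_i)$. At the end, $r=(0,c',0,-\sigma\tilde c)^T$ with $c'=Q(\tilde c+\zeta t_1)$.
\end{enumerate}
Since $Q=1-6\sigma$ and $0\le\zeta t_1\le\sigma c/4\le\sigma\tilde c$, we have $(1-6\sigma)\tilde c\le c'\le(1-5\sigma)\tilde c$.
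Hence $\sigma c'<\sigma\tilde c\le2\sigma c'$, so the final point is in state $(b,c')$, and
\begin{equation}\label{ratio}
(1-7\sigma)c\le c'\le(1-5\sigma)c.
\end{equation}
We then repeat the moves with $a$ and $b$ exchanged, and so on.

As $A\F=\R^4$, we can fix $z\in\F$ with $Az=(0,1,-2\sigma,0)^T$. We start from $x^1=\bar x+c_1z$, which is in state $(a,c_1)$.
In a round that starts with the value $c$, we always have $\norm r\le2c$, and $\norm{A^i-A^o}\ge1$ for $i\ne o$. So each move changes $x$ by at most $4c$ in the $\ell_1$ norm.
By~\eqref{ratio}, the total displacement is at most $4nc_1/(5\sigma)$.
We choose $c_1\in(0,\lambda]$ so small that the whole trajectory lies in $W$, that $f(x^1)<f(0)$ and that $\Delta(x^1)\le\theta$.
Since $x_a,x_b\le0$ throughout, the trajectory also lies in $\Cone$.

The condition $\Delta(x^1)\le\theta$ makes the algorithm use Strategy MVP at all odd iterations and a sweep at all even ones.
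Assume that, for an odd $k$, the iterate $x^k$ is the first point of a round, say in state $(a,c)$. Then
\[
r^TA^a=\sigma c-\zeta<0,\qquad r^TA^o=0,\qquad r^TA^b=\sigma c,\qquad r^TA^i=ct_i\in[0,c\alpha].
\]
By~\eqref{intex}, the pair selected by Strategy MVP is $(a,q)$, without ties.
We have $\norm{A^a-A^q}^2\le3$. So, for steps in $(0,\zeta)$, the slope of $f$ along $e_a-e_q$ lies between $-(\alpha+\sigma)c>-2\lambda$ and $-\alpha c+3\zeta<0$.
At $\zeta$ the slope jumps by $2\lambda$. Hence iteration $k$ is move~1.

Next, $\tilde\mu=\mu(x^k)+\lambda$ is the weighted average of the numbers $r^TA^i$ over $\supp x^k$. By~\eqref{weights}, it lies in $[\sigma c-\zeta,\sigma c)$. Thus
\[
\pi^k_a=\sigma c-\zeta-\tilde\mu+\lambda\in(\lambda-\zeta,\lambda]\subseteq[-\lambda,\lambda],\qquad
\pi^k_b=\sigma c-\tilde\mu+\lambda>\lambda.
\]
So $\A^{k+1}=\{a\}$, and the pivot of the sweep is $o$.
Each of the moves in~2 and~3 minimizes $\norm r$ on its line and ends in $\Cone$, so it minimizes $f$ on that line by~\eqref{gapex}. This minimizer is unique because the columns are distinct.
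Hence iteration $k+1$ consists of moves~2 and~3.

By induction, \ASZSL\ follows the trajectory and never stops. At even iterations, $\A^k$ alternates between $\{a\}$ and $\{b\}$.

\subsection{The rate}
The limit $x^*$ lies in $\Cone\cap W$ and has $r=0$. By~\eqref{intex}, $\mu(x^*)=-\lambda$, and then $|\pi^*_i|=\lambda$ for all $i$.
So $|E|=n$, and the degenerate variables are $a$ and $b$.

Let $x\in\F$ be close to $x^*$ and set $\xi=-(r_2-\sigma(r_3+r_4))/\alpha$.
Add $-r_3$, $-r_4$, $\xi$, $-r_1-\xi$ and $r_1+r_3+r_4$ to the components $a$, $b$, $q$, $0$ and $o$, respectively.
The resulting point lies in $\Cone$ and has $r=0$, so it is optimal. Therefore
\[
\dist(x,X^*)\le2(|r_1|+|r_3|+|r_4|)+2|\xi|\le\Bigl(2\sqrt3+\frac{2\sqrt{1+2\sigma^2}}\alpha\Bigr)\norm r\le\frac3\alpha\norm r.
\]
With~\eqref{gapex} and $D^2\le3$, this gives $\kappa\le27/\alpha^2$.

For the opposite bound, take $x=x^*+t(e_q-e_0)$ with small $t>0$, so that $r=(0,t\alpha,0,0)^T$ and $\Delta(x)=t^2\alpha^2/2$.
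The second row of $A$ has entries in $[0,\alpha]$, so $|(Aw)_2|\le\alpha\norm w_1/2$ for $w\in\F$. Hence $\dist(x,X^*)\ge2t$, and $D^2\ge2$ gives $\kappa\ge8/\alpha^2$.

Finally, \eqref{gapex} and~\eqref{ratio} give $\Delta_k\ge\frac12c_1^2(1-7\sigma)^{k-1}$ for odd $k$.
Since $\sigma\le1/32$, we have $-\ln(1-7\sigma)\le9\sigma\le9\alpha^2/q$. Using $q\ge n/3$, we conclude that
\[
\liminf_{\eps\to0}\frac{k_\eps}{\ln(1/\eps)}\ge\frac q{9\alpha^2}\ge\frac{n\kappa}{729}.
\]
This completes the proof of Theorem~\ref{th:low2}.\qed

\end{document}
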